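\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\sE{\mathsf{E}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\dv{\operatorname{div}}

\title{How far can $C_p$ be improved as an estimator of loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows' $C_p$ gives an unbiased estimator of the prediction loss of a least squares fit under spherically symmetric errors. Its mean squared error can be reduced, and we determine by how much. Under Gaussian errors with unknown variance, a criterion that is nowhere worse than $C_p$ cannot divide its mean squared error by more than an absolute constant, at any parameter value, for any submodel and in any dimension. For the full model, and for the difference between two nested models, we find the best factor in the limit where the number of variables concerned and the residual degrees of freedom both grow. It is defined by a one-dimensional problem and lies strictly between $2$ and $2.47$. It is attained at $\beta=0$ by criteria that are nowhere worse than $C_p$ under any spherical law with a finite fourth moment. Finally, in the same limit and under Gaussian errors, every improved criterion that is the variance estimate times a function of the $F$ statistic makes the same choice as $C_p$ between two nested models, with probability tending to one.
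\end{abstract}

\section{Introduction}

A model selection criterion can be read as an estimate of the loss incurred by each candidate fit. It can then be judged by its own mean squared error, and one may hope that a more accurate criterion will select better models. We study the limits of this approach in the linear regression model
\[
Y=X\beta+\sigma\varepsilon ,
\]
where $X$ is a fixed $n\times p$ matrix of rank $p<n$, the parameters $\beta$ and $\sigma$ are unknown, and $\varepsilon$ is spherically symmetric. Let $m=n-p$, $S=\|Y-X\hat\beta^{LS}\|^2$ and $\hat\sigma^2=S/m$. For a set $I$ of $k$ variables, the least squares fit $X\hat\beta_I$ has loss $L_I=\|X\hat\beta_I-X\beta\|^2$. The criterion of \citet{Ma73}, multiplied by $\hat\sigma^2$, is
\[
\delta_0(I)=\|Y-X\hat\beta_I\|^2+(2k-n)\hat\sigma^2 .
\]
\citet{BCFSW} showed that $\delta_0(I)$ is unbiased for $L_I$ throughout the spherical family, and related it to AIC. They ended by proposing to add a data-driven correction to $\delta_0$, in order to lower its mean squared error and thereby improve selection.

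Such corrections go back to \citet{Jo88}. For $Z\sim\cN_p(\theta,I_p)$ and $p\ge5$, he proved that $p-2(p-4)/\|Z\|^2$ estimates $\|Z-\theta\|^2$ better than $p$ does. \citet{FW95} obtained corrections that work for all spherical laws at once. Later work treats the invariant loss \citep{WZ04}, mean matrices \citep{MS19} and the corrected AIC \citep{Mat24}. \citet{FW12} give a survey, and \citet{BZ21} compute the mean squared error of the unbiased estimator for general fits with known variance.

These results establish domination but leave its possible size open. At the origin, Johnstone's correction removes less than $4$ from a mean squared error of $2p$. Truncation at zero gives a substantial gain when the loss itself is near zero \citep[see][]{SA82}, but this device is of no use for the full model or for a difference of losses. We know of no earlier bound on the gain that an arbitrary dominating criterion can achieve at a given parameter value.

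We make three contributions. Below, $d$ is the smaller of $m$ and the number $q$ of variables concerned, defined in Section~\ref{sec:frame}.
\begin{itemize}
\item In Section~\ref{sec:lower} we prove lower bounds for Gaussian errors, valid for all $n>p$. A criterion that is nowhere worse than $\delta_0$ keeps at least $1/107$ of its mean squared error at every parameter value. For the full model and for nested comparisons it keeps at least the fraction $(1+2/m)^{-1-m/2}$.
\item In Sections~\ref{sec:spher} and~\ref{sec:sharp} we construct criteria that are nowhere worse than $\delta_0$ under any spherical law with a finite fourth moment. For the full model and for nested comparisons, a closed-form correction saves the fraction $1/e$ at $\beta=0$ as $d\to\infty$, where the classical form of correction saves $O(1/d)$. The smallest achievable risk ratio converges to a constant $\kappa\in[3e^{-2},1/2)$. The same limit holds for submodels that keep, or drop, a vanishing fraction of the variables. It is also the same whether domination is required for Gaussian errors only or for the whole spherical family.
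\item In Section~\ref{sec:select} we turn to the choice between two nested Gaussian models. An improved criterion equal to $\hat\sigma^2$ times a function of the $F$ statistic disagrees with $C_p$ with probability $O(d^{-1/6})$, uniformly in the parameters.
\end{itemize}

Several ideas come from earlier work. Lemma~\ref{lem:bias} extends a result of \citet{HH93}, who showed for the full model with known variance that no estimator improving on the unbiased one can be conservatively biased. Our proof uses a differential inequality in the manner of \citet{HL51}. The change of measure in Theorem~\ref{th:floor} is of the type used by \citet{BL96}. The estimation of a nonnegative normal mean, which defines $\kappa$, was identified by \citet{Ru92} as the limit of Stein-type problems for a normal variance and a normal mean vector.

\section{Improvements of $C_p$ in the loss estimation framework}\label{sec:frame}

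\subsection{Targets and criteria}

We consider two problems, each with a target $\tau$, an unbiased estimator $\delta_0$ and two integers $q\ge q'$.
\begin{itemize}
\item[(A)] \emph{The loss of a submodel.} Here $\tau=L_I$, $\delta_0=\delta_0(I)$, $q=\max(k,p-k)$ and $q'=\min(k,p-k)$.
\item[(B)] \emph{The comparison of nested models $I\subsetneq J$.} Here $\tau=L_J-L_I$, $\delta_0=\delta_0(J)-\delta_0(I)$, $q=|J|-|I|$ and $q'=0$.
\end{itemize}
Thus $q'=0$ covers the full model, the empty model and all nested comparisons. We put
\[
d=\min(q,m),\qquad D=\frac{qm}{2(q+m)}\in[d/4,\,d/2].
\]
A criterion is any measurable function $\delta(Y)$, and its risk is $\cR(\delta)=\E(\delta-\tau)^2$. Spherical laws are always assumed to satisfy $P(\varepsilon=0)=0$ and $\E\|\varepsilon\|^4<\infty$.

\begin{definition}[Improvement]
A criterion $\delta$ is an \emph{improvement} if $\cR(\delta)\le\cR(\delta_0)$ for all $(\beta,\sigma)$ when $\varepsilon\sim\cN_n(0,I_n)$. It is a \emph{robust improvement} if this holds for every spherical law.
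\end{definition}

\subsection{The canonical form}

Take an orthonormal basis of $\mathbb R^n$ adapted to the column spaces of the models involved and of $X$. The $m$ coordinates of $Y$ orthogonal to $X$ form a vector $U$, with $\|U\|^2=S$. For a block $Z_i$ of the other coordinates, write $\theta_i$ for its mean and $N_i=Z_i-\theta_i$.

In Problem A, let $Z_{\rm in}$ hold the $k$ coordinates in the submodel and $Z_{\rm out}$ the remaining $p-k$. Then
\[
\tau=\|N_{\rm in}\|^2+\|\theta_{\rm out}\|^2,\qquad \delta_0=\|Z_{\rm out}\|^2+(2k-p)\hat\sigma^2 .
\]
In Problem B, let $Z_{\rm add}$ hold the $q$ coordinates that $J$ adds to $I$. Then
\[
\tau=\|N_{\rm add}\|^2-\|\theta_{\rm add}\|^2,\qquad \delta_0=2q\hat\sigma^2-\|Z_{\rm add}\|^2 .
\]
In both problems $\tau-\delta_0=c\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=\|N_1\|^2+a_1\theta_1^tN_1-\|N_2\|^2-a_2\theta_2^tN_2-(q-q')\hat\sigma^2 ,
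\end{equation}
and the blocks $Z_1\in\mathbb R^q$, $Z_2\in\mathbb R^{q'}$ and the constants are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & $Z_1$ & $Z_2$ & $a_1$ & $a_2$ & $c$\\\hline
A, $k\ge p/2$ & $Z_{\rm in}$ & $Z_{\rm out}$ & $0$ & $2$ & $1$\\
A, $k<p/2$ & $Z_{\rm out}$ & $Z_{\rm in}$ & $2$ & $0$ & $-1$\\
B & $Z_{\rm add}$ & empty & $1$ & $0$ & $2$
\end{tabular}
\end{center}
Any remaining coordinates form a block $Z_3$. Every criterion can be written $\delta=\delta_0-c\gamma(Y)$, and then
\[
\cR(\delta)/\cR(\delta_0)=\E(\Delta+\gamma)^2/\E\Delta^2 .
\]
For an improvement, the triangle inequality gives $\E\gamma^2\le4\E\Delta^2$ under Gaussian errors. For such errors and $\sigma=1$, we have $\E\Delta^2=V:=V_1+V_2+V_3+2q'$, with
\[
V_1=2q+a_1^2\|\theta_1\|^2,\qquad V_2=2(q-q')^2/m,\qquad V_3=a_2^2\|\theta_2\|^2 .
\]
We write $V_0=2(q+q')+2(q-q')^2/m$ for the value of $V$ at $\beta=0$.

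\section{Lower bounds for Gaussian errors}\label{sec:lower}

\subsection{The bias of an improvement}

Let $0<s\le\min(v_1,v_2,v_3)$. Take $\sigma^2=s$ and draw the $\theta_i$ independently from $\cN(\xi_i,(v_i-s)I)$. Then $Z_i\sim\cN(\xi_i,v_iI)$ and $U\sim\cN(0,sI)$ are independent. We call this joint law of parameters and data the \emph{mixture} $(\xi,v,s)$.

\begin{lem}\label{lem:cond}
Under the mixture $(\xi,v,s)$, let $x_i=Z_i-\xi_i$, $r_i=s/v_i$ and $\alpha_i=r_i\{r_i+a_i(1-r_i)\}\in(0,1]$ for $i=1,2$. Then $\bar\Delta=\E[\Delta\mid Y]$ equals
\begin{equation}\label{eq:bar}
\alpha_1(\|x_1\|^2-qv_1)+a_1r_1\xi_1^tx_1-\alpha_2(\|x_2\|^2-q'v_2)-a_2r_2\xi_2^tx_2-\frac{q-q'}{m}(S-ms).
\end{equation}
Every improvement satisfies $\E\gamma^2<\infty$ and $\E[\gamma^2+2\gamma\bar\Delta]\le0$ under this mixture.
\end{lem}

\begin{proof}
Given $Y$, we have $N_i\sim\cN(r_ix_i,s(1-r_i)I)$. Also $\|N_i\|^2+a_i\theta_i^tN_i=(1-a_i)\|N_i\|^2+a_iZ_i^tN_i$. This gives the nonconstant terms of \eqref{eq:bar}, and the constant is fixed by $\E\Delta=0$. For the last assertion, integrate $\E\gamma^2\le4\E\Delta^2$ and $\E[\gamma^2+2\gamma\Delta]\le0$ over $\theta$.
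\end{proof}

Apart from its third term, \eqref{eq:bar} is the score of a curve of mixtures that can be followed for an infinite time. This restricts the bias of an improvement.

\begin{lem}\label{lem:bias}
Under Gaussian errors, every improvement satisfies $\E\gamma\ge-\sigma^2\sqrt{2q'}$ for all $(\beta,\sigma)$.
\end{lem}

\begin{proof}
Start at $\xi=\theta$ and $v_1=v_2=v_3=s=\sigma^2$. Keep $v_2$, $v_3$ and $\xi_3$ fixed, and solve
\begin{equation}\label{eq:flow}
\dot s=-\frac{2(q-q')}{m}s^2,\qquad \dot v_1=2s\{s+a_1(v_1-s)\},\qquad \dot\xi_1=a_1s\xi_1,\qquad \dot\xi_2=-a_2s\xi_2 .
\end{equation}
The first equation has a positive nonincreasing solution on $[0,\infty)$. The others are then linear and also have global solutions. Since $\dot v_1-\dot s\ge2a_1s(v_1-s)$, we have $v_1\ge s$ throughout. So \eqref{eq:flow} defines a mixture for each $t\ge0$. Let $P_t$ be its law of $Y$, and $\E_t$ the corresponding expectation.

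As $\dot v_1=2v_1^2\alpha_1$, the derivative in $t$ of the log density of $P_t$ is $\bar\Delta+\zeta$, where $\zeta=\alpha_2(\|x_2\|^2-q'v_2)$. Here $\E_t\zeta=0$ and $\E_t\zeta^2\le2q'\sigma^4$. The Gaussian likelihood ratio $dP_u/dP_t$ is differentiable at $u=t$ in $L^2(P_t)$. Hence $b(t)=\E_t\gamma$ is differentiable, with $b'=\E_t[\gamma(\bar\Delta+\zeta)]$. Lemma~\ref{lem:cond} gives
\begin{equation}\label{eq:ric}
b(t)^2+2b'(t)\ \le\ \E_t(\gamma-\zeta)^2+2b'(t)\ \le\ 2q'\sigma^4 .
\end{equation}
Suppose that $b(0)<-\sigma^2\sqrt{2q'}$. Then $b$ is decreasing, and $(1/b)'\ge\{1-2q'\sigma^4/b(0)^2\}/2>0$ on $[0,\infty)$. This is impossible, because $1/b$ stays negative.
\end{proof}

\subsection{A bound valid in every dimension}

\begin{thm}[Lower bound]\label{th:floor}
Let $n>p$, let the errors be Gaussian, and let $\delta$ be an improvement in Problem A or B. At every $(\beta,\sigma)$,
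\[
\cR(\delta)\ge\cR(\delta_0)/107 .
\]
If $q'=0$, then $\cR(\delta)\ge(1+2/m)^{-1-m/2}\,\cR(\delta_0)$. This last constant increases from $3^{-3/2}$ at $m=1$ to $1/e$ as $m\to\infty$.
\end{thm}

\begin{proof}
After rescaling, the parameter value is $(\theta^0,1)$. Let $P_0$ be the law of $Y$ there. Let $\Delta^0$ be the function of $Y$ obtained by putting $\theta=\theta^0$ in \eqref{eq:Delta}, and let $K=\E_0(\Delta^0+\gamma)^2$.

Fix $0\le u<1$ and a bounded random vector $\eta\in\mathbb R^p$. Let $Q$ be the law under which $U\sim\cN(0,(1-u)I)$ and, independently, $(Z_1,Z_2,Z_3)\sim\cN(\theta^0+\eta,I)$ given $\eta$. It is an average of Gaussian models with $\sigma^2=1-u$, so $\E_Q\gamma\ge-\sqrt{2q'}$ by Lemma~\ref{lem:bias}. If $\eta'$ is an independent copy of $\eta$, then $\E_0(dQ/dP_0)^2=(1-u^2)^{-m/2}\E e^{\eta^t\eta'}$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
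K\ge\bigl(\E_Q\Delta^0-\sqrt{2q'}\bigr)_+^2\,(1-u^2)^{m/2}\big/\E e^{\eta^t\eta'} .
\end{equation}

We now choose $\eta$. Let $\mu>0$ and $y=\mu/\sqrt{V_1}$. The coordinates $l$ of the first block are independent and take the values $\pm z_l$, with mean $g_l=ya_1\theta^0_l$, where $z_l^2=\max(2y,g_l^2)$. They contribute $\sum_l(z_l^2+a_1\theta^0_lg_l)\ge yV_1$ to $\E_Q\Delta^0$. Moreover,
\[
\E e^{\eta_l\eta_l'}=\cosh z_l^2+(g_l^2/z_l^2)\sinh z_l^2\le\exp(2y^2+g_l^2).
\]
Indeed, the middle term is $e^{g_l^2}$ if $z_l^2=g_l^2$, and is at most $(1+g_l^2)\cosh 2y$ otherwise. The product of these bounds is $e^{\mu^2}$. On the second block take $\eta=-w\theta_2^0/\|\theta_2^0\|$, with $w\ge0$; if $V_3=0$, take $w=0$ and no shift. On the third block take $\eta=0$. The residual contributes $(q-q')u=u\sqrt{mV_2/2}$ to $\E_Q\Delta^0$. Thus \eqref{eq:CS} gives
\begin{equation}\label{eq:master}
K\ge\Bigl(\mu\sqrt{V_1}+u\sqrt{mV_2/2}+w\sqrt{V_3}-w^2-\sqrt{2q'}\Bigr)_+^2\,e^{-\mu^2-w^2}(1-u^2)^{m/2}.
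\end{equation}

If $q'=0$, put $x=m/(m+2)$ and $\lambda=V_2/V$, and take $w=0$, $\mu^2=(1-\lambda)x$ and $u^2=2\lambda x/m$. Then
\[
K/V\ge x\,e^{-(1-\lambda)x}(1-2\lambda x/m)^{m/2}\ge x(1-2x/m)^{m/2}=(1+2/m)^{-1-m/2},
\]
because $e^{-x}\ge(1-2x/m)^{m/2}$ and $1-\lambda z\ge(1-z)^\lambda$ for $0\le z<1$.

In general $V_1\ge\max(2q',2)$, and we use three choices of $(\mu,u^2,w^2)$ in \eqref{eq:master}, the last only if $V_3>0$:
\begin{align*}
(8/5,\,0,\,0)&\quad\text{gives}\quad K\ge0.36\,e^{-2.56}\,V_1\ge V_1/36,\\
(1,\,2/(m+2),\,0)&\quad\text{gives}\quad K\ge e^{-1}3^{-3/2}\,V_2\ge V_2/15,\\
(5/4,\,0,\,1/3)&\quad\text{gives}\quad K\ge\tfrac13e^{-91/48}\,V_3\ge V_3/20 .
\end{align*}
Therefore $V\le2V_1+V_2+V_3\le107K$.
\end{proof}

\begin{remark}
No smoothness or invariance of $\delta$ is assumed. By conditioning on the variance, the same bounds hold under any variance mixture of Gaussian laws with a finite fourth moment.
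\end{remark}

\section{Improved loss estimators for spherically symmetric distributions}\label{sec:spher}

\subsection{Negative moments of the $F$ statistic}

Let $W=\|Z_1\|^2$ and $F=W/(q\hat\sigma^2)$. Our corrections are built from $H_j=\hat\sigma^2F^{-j}$, for real $j>0$. The classical correction, proportional to $S^2/W$, is the case $j=1$. We will take $j$ of order $\sqrt d$. For $0<j<q/2$, let $B_j\sim{\rm Beta}(j,q/2-j)$, and put $\nu=q+m$,
\[
A_j=\E\bigl[(\chi^2_m/m)^{j+2}\bigr]\,\E\bigl[(\chi^2_q/q)^{-j}\bigr],\qquad
\phi_j(x)=\E\bigl[(1-xB_j)_+^{\nu/2+1}\bigr]>0\quad(x\ge0).
\]

\begin{lem}\label{lem:mom}
For any spherical law, with $R^2=\|N_1\|^2+S$ and $0<j<q/2$,
\begin{equation}\label{eq:mom}
\E[\hat\sigma^4F^{-j}]=A_j\Phi_j,\qquad\text{where}\quad \Phi_j=\frac{\E\bigl[R^4\phi_j(\|\theta_1\|^2/R^2)\bigr]}{\nu(\nu+2)} .
\end{equation}
If $j<j'<q/2$, then $\phi_{j'}/\phi_j$ is nonincreasing. In particular $\phi_{j'}\le\phi_j$ and $\Phi_{j'}\le\Phi_j$.
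\end{lem}

\begin{proof}
Suppose first that the errors are Gaussian. Write $W^{-j}=\Gamma(j)^{-1}\int_0^\infty t^{j-1}e^{-tW}dt$, insert the Laplace transform of the noncentral chi-square law, and substitute $B=2\sigma^2t/(1+2\sigma^2t)$. This gives
\[
\E[\hat\sigma^4F^{-j}]=A_j\,\sigma^4\,\E\exp\{-\|\theta_1\|^2B_j/(2\sigma^2)\}.
\]
For $R^2\sim\sigma^2\chi^2_\nu$ and $x\ge0$, direct integration gives $\E[R^4(1-x/R^2)_+^{\nu/2+1}]=\nu(\nu+2)\sigma^4e^{-x/(2\sigma^2)}$. So \eqref{eq:mom} holds for Gaussian errors and every $\sigma$.

The conditional expectation $\E[\hat\sigma^4F^{-j}\mid R]$ is the same for all spherical laws. It is a constant multiple of
\[
R^{2-\nu}\int_{\mathbb R^q}(R^2-\|x\|^2)_+^{m/2+j+1}\|x+\theta_1\|^{-2j}\,dx ,
\]
which is continuous in $R>0$. By uniqueness of Laplace transforms in $R^2$, it equals the continuous function $A_jR^4\phi_j(\|\theta_1\|^2/R^2)/\{\nu(\nu+2)\}$. This proves \eqref{eq:mom}.

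Let $f_j$ be the density of $B_j$. The ratio $\phi_{j'}(x)/\phi_j(x)$ is the mean of the increasing function $f_{j'}/f_j$ under the density proportional to $(1-xu)_+^{\nu/2+1}f_j(u)$. For $x'>x$, the ratio $(1-x'u)_+/(1-xu)$ is nonincreasing in $u$ where $xu<1$. These laws therefore decrease stochastically with $x$, and the mean is nonincreasing. It equals $1$ at $x=0$.
\end{proof}

\begin{lem}\label{lem:cross}
For any spherical law and $1\le j<q/4$,
\begin{equation}\label{eq:cross}
\E[H_j\Delta]=-G_j\{(1-\omega_j)\Phi_j+\omega_j\Phi_{j+1}\}\le-G_j\Phi_{j+1},
\end{equation}
where
\[
G_j=\frac{2A_j\{mj+(q-q')(j+1)\}}{m+2j+2},\qquad \omega_j=\frac{(1-a_1)mj}{mj+(q-q')(j+1)}\in[-1,1].
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:mom}, $\E H_j^2<\infty$, so we may condition on the radius $\bar R$ of $(N_1,N_2,U)$. Then $N=(N_1,N_2)$ has density proportional to $(\bar R^2-\|x\|^2)_+^{m/2-1}$, and $S=\bar R^2-\|N\|^2$. For $r\ge1$ and weakly differentiable $g$, integration by parts gives the Stein-type identity of \citet{FW95},
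\[
\E[S^rN^tg(Z_1,Z_2)]=\E[S^{r+1}\dv g(Z_1,Z_2)]/(m+2r).
\]
Let $f(z_1)=\|z_1\|^{-2j}$. Both $f$ and $\nabla f$ are weakly differentiable, since $2j+2<q$, and $\dv\nabla f=-2j(q-2j-2)\|z_1\|^{-2j-2}$. Put $k_j=m+2j+2$, so that $A_{j+1}/A_j=q(k_j+2)/\{m(q-2j-2)\}$. Apply the identity with $r=j+1$ to $z_1f$, $(z_2-\theta_2)f$ and $(z_1-\theta_1)f$, and then with $r=j+2$ to $\nabla f$. With \eqref{eq:mom}, this gives
\begin{gather*}
\E[H_jZ_1^tN_1]=\frac{mA_j}{k_j}(q-2j)\Phi_j,\qquad \E[H_j\|N_2\|^2]=\frac{mA_j}{k_j}\,q'\Phi_j,\\
\E[H_j\|N_1\|^2]=\frac{mA_j}{k_j}(q\Phi_j-2j\Phi_{j+1}).
\end{gather*}
Also $\E[H_j\hat\sigma^2]=A_j\Phi_j$, and $\E[H_j\theta_2^tN_2]=0$ by symmetry. Substituting in \eqref{eq:Delta}, with $\theta_1^tN_1=Z_1^tN_1-\|N_1\|^2$, proves the equality in \eqref{eq:cross}. The inequality follows from $\omega_j\le1$ and $\Phi_j\ge\Phi_{j+1}$.
\end{proof}

\subsection{An explicit criterion}

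Define $\varrho>0$ by
\[
\varrho^2=\frac{q(m+q-q')^2}{(q+m)\{m(q+q')+(q-q')^2\}} .
\]
Then $\varrho=1$ if $q'=0$, and $\varrho\to1$ if $q'/q\to0$. In Problem A with $n\ge2p$, every submodel has $\varrho^2\ge(q/p)(m+q-q')/(m+q)\ge1/3$.

\begin{thm}[A robust improvement in closed form]\label{th:explicit}
In Problem A or B, let $1\le j<q/4$. Then
\[
\delta=\delta_0-c\,\frac{G_j}{A_{2j}}\,\hat\sigma^2F^{-j}
\]
has strictly smaller risk than $\delta_0$, for every $(\beta,\sigma)$ and every spherical law. At $\beta=0$, it saves the fraction $G_j^2/(A_{2j}V_0)$ of the risk of $\delta_0$, whatever the law. If $j=\sqrt D$ and $d\to\infty$, this fraction is $(1+o(1))\varrho^2/e$.
\end{thm}

\begin{proof}
Let $\gamma=G_jH_j/A_{2j}$. Since $2j\ge j+1$, Lemmas~\ref{lem:mom} and~\ref{lem:cross} give
\[
\E[\gamma^2+2\gamma\Delta]\le\frac{G_j^2}{A_{2j}}(\Phi_{2j}-2\Phi_{j+1})\le-\frac{G_j^2}{A_{2j}}\Phi_{j+1}<0 .
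\]
At $\beta=0$ the two weak inequalities are equalities. There $\gamma$ and $\Delta$ are homogeneous of degree two in $Y$, so the risk ratio does not depend on the spherical law. We compute it for $\cN_n(0,I_n)$, where every $\Phi_j$ equals $1$ and $\E\Delta^2=V_0$.

By Stirling's formula, $\log\E[(\chi^2_l/l)^x]=x^2/l+o(1)$ when $l\to\infty$ and $x=O(\sqrt l)$. Hence, for fixed $\lambda>0$, $j=\lambda\sqrt D$ and $d\to\infty$,
\begin{equation}\label{eq:asym}
A_j\to e^{\lambda^2/2},\qquad G_j/\sqrt{V_0}=(1+o(1))\,\varrho\,\lambda e^{\lambda^2/2}.
\end{equation}
The last assertion follows.
\end{proof}

For $j=1$ the saving is $O(1/d)$. For example, when $q=m=200$ and $q'=0$, it is about $4\%$ for $j=1$ and about $36\%$ for $j=7$.

\begin{remark}
With known variance, the usual sufficient condition for improvement cannot give a saving of this order. Let $Z\sim\cN_p(\theta,I_p)$ with $p\ge5$, and let $\gamma\ge0$ be a $C^2$ solution of Johnstone's inequality $\gamma^2+2\dv\nabla\gamma\le0$. Its average $\bar\gamma(r)$ over the sphere of radius $r$ about $\theta$ satisfies the same inequality. So $\bar\gamma$ is nonincreasing and $-\bar\gamma'(r)\ge r\bar\gamma(r)^2/(2p)$, whence $\bar\gamma(r)\le4p/r^2$. The saving of $p-\gamma$ is then at most $2(2p\,\E\bar\gamma^2)^{1/2}=O(\sqrt p)$, out of a risk of $2p$.
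\end{remark}

\section{The best constant in high dimension}\label{sec:sharp}

\subsection{The nonnegative normal mean}

Let $\sE_\mu$ denote expectation for $T\sim\cN(\mu,1)$, and let $\varphi$ be the standard normal density. For measurable $h$, put
\[
\Psi_\mu(h)=\sE_\mu\{T+h(T)-\mu\}^2-1 ,
\]
which is convex in $h$. Call $h$ \emph{feasible} if $\Psi_\mu(h)\le0$ for all $\mu\ge0$, and define
\[
\kappa=1+\inf\{\Psi_0(h): h\text{ feasible}\}.
\]
Thus $\kappa$ is the least risk at zero among minimax estimators of a nonnegative normal mean. A feasible $h$ has $\sE_\mu h^2\le4$, and $b(\mu)=\sE_\mu h$ satisfies $b^2+2b'\le\Psi_\mu(h)\le0$. As in the proof of Lemma~\ref{lem:bias}, it follows that $b\ge0$ and $b'\le0$ on $[0,\infty)$.

\begin{lem}\label{lem:kappa}
We have $3e^{-2}\le\kappa<1/2$.
\end{lem}

\begin{proof}
Let $h$ be feasible and $\mu=\sqrt2$. The functions $e^{\mu T-\mu^2}$ and $(2\mu-T)e^{\mu T-\mu^2}$ are orthonormal under $\sE_0$. Their inner products with $T+h$ are
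\[
e^{-1}\{\mu+b(\mu)\}\ge\sqrt2/e\qquad\text{and}\qquad e^{-1}\{\mu^2+\mu b(\mu)-1-b'(\mu)\}\ge1/e .
\]
Bessel's inequality gives the lower bound.

For the upper bound we perturb $T_+$, in the spirit of \citet{SS96}. The risk of $T_+$ is continuous, is below $1$ on $[0,\infty)$, and equals $1/2$ at zero. Let $g=\frac12\mathbf 1_{[1,2]}-\mathbf 1_{[0,1)}$. Adding $\epsilon g(T)$ changes the risk by $2\epsilon\,\sE_\mu[g(T)(T-\mu)]+\epsilon^2\sE_\mu g^2$. As $\mu\to\infty$, the first expectation is asymptotic to $-\varphi(\mu-2)/2$ and the second is $o(\varphi(\mu-2))$. So the change is negative beyond some $\mu_0$, for all $\epsilon\in(0,1]$. For small $\epsilon$ the risk also stays below $1$ on $[0,\mu_0]$. At zero it falls below $1/2$, because $\sE_0[g(T)T]=\frac32\varphi(1)-\frac12\varphi(2)-\varphi(0)<0$.
\end{proof}

Powers of $F$ correspond to exponentials in $T$. The next lemma shows that finite sums of exponentials come arbitrarily close to $\kappa$, with a margin that will carry over to finite samples.

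\begin{lem}\label{lem:approx}
For every $\epsilon>0$ there is a function $h(t)=\sum_{i=0}^Mc_ie^{-\lambda_it}$, with $c_0>0$ and $0<\lambda_0<\lambda_i$ for $i\ge1$, such that
\[
1+\Psi_0(h)<\kappa+\epsilon\qquad\text{and}\qquad\sup_{\mu\ge0}e^{\lambda_0\mu}\Psi_\mu(h)<0 .
\]
\end{lem}

\begin{proof}
Take a feasible $h_1$, not almost everywhere zero, with $1+\Psi_0(h_1)<\kappa+\epsilon$. We use the identity $\sE_\mu[e^{-\eta T}f]=e^{-\eta\mu+\eta^2/2}\sE_{\mu-\eta}f$ and the bound
\begin{equation}\label{eq:interp}
\varphi(t-\mu)\le2\{\varphi(t-i)+\varphi(t-i-1)\}\qquad(i\le\mu\le i+1).
\end{equation}
By \eqref{eq:interp} and dominated convergence, $\sE_\mu h_1^2$ and $\Psi_\mu(h_1)$ are continuous in $\mu\ge0$.

\emph{Damping.} For $\eta>0$ let $g(t)=h_1(t+2\eta)$ and $h_2(t)=\alpha e^{-\eta t}g(t)$, where
\[
\alpha=\frac{\sE_0[e^{-\eta T}g^2]}{\sE_0[e^{-2\eta T}g^2]}=e^{-3\eta^2/2}\,\frac{\sE_\eta h_1^2}{\sE_0h_1^2}.
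\]
The ratio $\sE_\mu[e^{-2\eta T}g^2]/\sE_\mu[e^{-\eta T}g^2]$ is the mean of the decreasing function $e^{-\eta t}$ in an exponential family with natural parameter $\mu$. It is therefore at most $1/\alpha$ for $\mu\ge0$, and
\begin{align*}
\Psi_\mu(h_2)&\le\alpha\,\sE_\mu\bigl[e^{-\eta T}\{g^2+2(T-\mu)g\}\bigr]\\
&=\alpha e^{-\eta\mu+\eta^2/2}\{\Psi_{\mu+\eta}(h_1)-2\eta\,\sE_{\mu+\eta}h_1\}\le\alpha e^{-\eta\mu+\eta^2/2}\,\Psi_{\mu+\eta}(h_1).
\end{align*}
So $h_2$ is feasible. Since $\alpha\to1$ as $\eta\to0$, we can fix $\eta$ with $1+\Psi_0(h_2)<\kappa+\epsilon$. We also have $\sE_\mu h_2^2\le Ce^{-2\eta\mu}$ for $\mu\ge0$, where constants $C$ may now depend on $h_1$ and $\eta$.

\emph{Approximation.} Let $\lambda_0=\eta/2$ and $\pi(t)=\sum_{i\ge0}e^{\eta i}\varphi(t-i)$. The space $L^2(\pi)$ contains $h_2$ and all $e^{-\lambda t}$ with $\lambda>\lambda_0$. These exponentials span a dense subspace. Indeed, if $f$ is orthogonal to all of them, the two-sided Laplace transform of $f\pi$ converges absolutely and vanishes on an interval, so $f=0$. Choose a finite linear combination $h_3$ of them such that $f=h_3-h_2$ has norm $\|f\|_\pi\le1$. By \eqref{eq:interp}, $\sE_\mu f^2\le Ce^{-\eta\mu}\|f\|_\pi^2$. As $h_2$ is feasible,
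\[
\Psi_\mu(h_3)\le\Psi_\mu(h_2)+2(\sE_\mu f^2)^{1/2}+\sE_\mu f^2\le\Psi_\mu(h_2)+C\|f\|_\pi e^{-\lambda_0\mu}.
\]

\emph{Margin.} The function $h_4(t)=\lambda_0\exp(-3\lambda_0^2/2-\lambda_0t)$ has $\Psi_\mu(h_4)=\lambda_0^2e^{-\lambda_0^2}(e^{-2\lambda_0\mu}-2e^{-\lambda_0\mu})$. For $h=(1-z)h_3+zh_4$ with $0<z<1$, convexity gives
\[
\Psi_\mu(h)\le(1-z)\Psi_\mu(h_2)+\bigl(C\|f\|_\pi-z\lambda_0^2e^{-\lambda_0^2}\bigr)e^{-\lambda_0\mu}.
\]
Choose $z$ so small that $1+(1-z)\Psi_0(h_2)<\kappa+\epsilon$. Then choose $h_3$ so that the bracket is negative.
\end{proof}

\subsection{Matching lower and upper bounds}

\begin{thm}[Sharp constant]\label{th:sharp}
Consider a sequence of Problems A or B with $d\to\infty$ and $q'/q\to0$.
\begin{itemize}
\item[(i)] Under Gaussian errors, for any sequence of improvements and any sequence of parameter values, $\liminf\cR(\delta)/\cR(\delta_0)\ge\kappa$.
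\item[(ii)] There is a sequence of robust improvements whose ratio $\cR(\delta)/\cR(\delta_0)$ at $\beta=0$ is the same for all spherical laws and all $\sigma$, and converges to $\kappa$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Rescale so that the parameter value is $(\theta^0,1)$, and define $P_0$ and $\Delta^0$ as in the proof of Theorem~\ref{th:floor}. Put
\[
T_n=(\Delta^0+\|Z_2-\theta_2^0\|^2-q')/\sqrt V,\qquad \Gamma_n=\gamma/\sqrt V .
\]
Fix a real $\mu$ and let $y=\mu/\sqrt V$. Then $|y|\le|\mu|/\sqrt{2q}$ and $|y|(q-q')/m\le|\mu|/\sqrt{2m}$, and both bounds tend to zero. Expanding the Gaussian and chi-square moment generating functions gives
\[
\log\E_0e^{\mu T_n}=(1+o(1))\,y^2(V-2q')/2\to\mu^2/2 .
\]
Hence $T_n$ is asymptotically $\cN(0,1)$ under $P_0$. Under the tilted law $dQ_\mu\propto e^{\mu T_n}dP_0$, its mean tends to $\mu$ and its variance to $1$.

For $\mu\ge0$, the law $Q_\mu$ is that of $Y$ under the mixture with
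\begin{gather*}
v_1=\frac1{1-2y},\qquad v_2=v_3=1,\qquad s=\frac1{1+2y(q-q')/m},\\
\xi_1=(1+ya_1v_1)\theta_1^0,\qquad \xi_2=(1-ya_2)\theta_2^0,\qquad\xi_3=\theta_3^0 .
\end{gather*}
In the notation of Lemma~\ref{lem:cond},
\[
\sqrt V(T_n-\E_{Q_\mu}T_n)=(\|x_1\|^2-qv_1)+a_1v_1x_1^t\theta_1^0-a_2x_2^t\theta_2^0-\frac{q-q'}m(S-ms).
\]
These four terms agree with four terms of \eqref{eq:bar} up to factors $1+o(1)$. The remaining term of \eqref{eq:bar} has variance at most $2q'=o(V)$. So $\bar\Delta/\sqrt V-(T_n-\mu)\to0$ in $L^2(Q_\mu)$. Lemma~\ref{lem:cond} gives $\E_{Q_\mu}(\gamma+\bar\Delta)^2\le\E_{Q_\mu}\bar\Delta^2$, and therefore
\[
\limsup\E_0\bigl[(\Gamma_n+T_n-\mu)^2e^{\mu T_n-\mu^2/2}\bigr]\le1\qquad(\mu\ge0).
\]

Since $\E_0\Gamma_n^2\le4$, every subsequence has a further subsequence along which $(\Gamma_n,T_n)$ converges in law under $P_0$ to some $(\Gamma,T)$. By Fatou's lemma, $\E[(\Gamma+T-\mu)^2e^{\mu T-\mu^2/2}]\le1$ for all $\mu\ge0$. By Jensen's inequality, $h(T)=\E[\Gamma\mid T]$ is feasible. Finally $\Delta^0/\sqrt V-T_n\to0$ in $L^2(P_0)$, so along this subsequence
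\[
\liminf\E_0(\Delta^0+\gamma)^2/V\ge\E(T+\Gamma)^2\ge1+\Psi_0(h)\ge\kappa .
\]

(ii) Fix $\epsilon>0$, take $h$ from Lemma~\ref{lem:approx}, and put $j_i=\lambda_i\sqrt D$. For large $d$, all the $j_i$ lie in $[1,q/4)$. Let
\[
\gamma=\sqrt{V_0}\,\hat\sigma^2\,h(\sqrt D\log F)=\sqrt{V_0}\sum_{i=0}^Mc_iH_{j_i}.
\]
By Lemmas~\ref{lem:mom} and~\ref{lem:cross}, for every spherical law,
\[
\E[\gamma^2+2\gamma\Delta]=\frac{V_0}{\nu(\nu+2)}\,\E\bigl[R^4\Omega(\|\theta_1\|^2/R^2)\bigr],
\]
where
\[
\Omega=\sum_{i,l}c_ic_lA_{j_i+j_l}\phi_{j_i+j_l}-2\sum_ic_i\frac{G_{j_i}}{\sqrt{V_0}}\{(1-\omega_{j_i})\phi_{j_i}+\omega_{j_i}\phi_{j_i+1}\}.
\]
We show that $\Omega<0$ on the whole of $[0,\infty)$, from some point of the sequence on.

Write $x=\mu q/(\nu\sqrt D)$ with $\mu\ge0$. If $j/\sqrt D\to\lambda>0$, then $qB_j/(2j)$ has mean $1$ and variance at most $1/j\to0$. Hence $\phi_j(x)\to e^{-\lambda\mu}$ for each fixed $\mu$. If moreover $\lambda>\lambda_0$, then
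\[
\phi_j(x)/\phi_{j_0+1}(x)\to e^{-(\lambda-\lambda_0)\mu}\qquad\text{uniformly in }\mu\ge0 .
\]
The convergence is uniform because the ratios are nonnegative and, by Lemma~\ref{lem:mom}, eventually nonincreasing, while the limit is continuous and vanishes at infinity. This covers every term of $\Omega$ except the term $i=0$ of the second sum. There $c_0>0$, and the expression in braces is at least $\phi_{j_0+1}$. Using \eqref{eq:asym} and $|\omega_j|\le1$, we obtain, uniformly in $\mu\ge0$,
\[
\frac{\Omega(x)}{\phi_{j_0+1}(x)}\le\sum_{i,l}c_ic_l\,e^{(\lambda_i+\lambda_l)^2/2-(\lambda_i+\lambda_l-\lambda_0)\mu}-2\sum_ic_i\lambda_i\,e^{\lambda_i^2/2-(\lambda_i-\lambda_0)\mu}+o(1).
\]
The right side is $e^{\lambda_0\mu}\Psi_\mu(h)+o(1)$, which is eventually negative for all $\mu\ge0$. So $\delta_0-c\gamma$ is eventually a robust improvement.

At $\beta=0$, homogeneity shows as before that its risk ratio is $1+\Omega(0)$ for every spherical law. This tends to $1+\Psi_0(h)<\kappa+\epsilon$. Let $\epsilon$ decrease to zero slowly along the sequence, and use $\delta_0$ for the initial terms. Together with (i), this gives (ii).
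\end{proof}

\begin{remark}
In Problem B, the risks of the criteria in Theorems~\ref{th:explicit} and~\ref{th:sharp}(ii) depend on $\beta$ only through $\theta_1$. The stated savings therefore hold whenever the smaller model is correct.
\end{remark}

\section{Consequences for model selection}\label{sec:select}

In Problem B, a criterion $\delta$ selects the larger model when $\delta<0$. The statistic $F$ is the usual one for the added variables, with the variance estimated from the full model. Since $\delta_0=q\hat\sigma^2(2-F)$, the rule based on $C_p$ selects the larger model when $F>2$, and this critical value is the constant $2$ of the penalty. We consider criteria of the form
\begin{equation}\label{eq:equiv}
\delta=q\hat\sigma^2\{2-F-2\psi(F)\},
\end{equation}
with $\psi$ measurable. These are the scale equivariant functions of $(W,S)$. They include the criteria of Theorems~\ref{th:explicit} and~\ref{th:sharp}(ii).

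\begin{thm}[Agreement with $C_p$]\label{th:select}
There is an absolute constant $C$ with the following property. In Problem B, let $\delta$ be an improvement of the form \eqref{eq:equiv}, and let $\mathcal E$ be the set of values of $F$ at which $\delta$ and $\delta_0$ select different models. Then $\mathcal E\cap[3/2,3]$ has Lebesgue measure at most $Cd^{-2/3}$. Moreover, under Gaussian errors,
\[
\sup_{\beta,\sigma}P(F\in\mathcal E)\le Cd^{-1/6}.
\]
\end{thm}

\begin{proof}
We may assume that $d$ is large, and we let the absolute constant $C$ change from line to line. Here $\gamma=q\hat\sigma^2\psi(F)$.

Follow the curve \eqref{eq:flow} from $\theta=0$ and $\sigma=1$. Since $q'=0$, inequality \eqref{eq:ric} reads $b^2+2b'\le\E_t\gamma^2+2b'\le0$, and $b\ge0$ by Lemma~\ref{lem:bias}. Hence $b(t)\le2/t$, and
\begin{equation}\label{eq:budget}
\int_{t_1}^\infty\E_t\gamma^2\,dt\le2b(t_1)\le4/t_1\qquad(t_1>0).
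\end{equation}
The ratio $\rho=v_1/s$ starts at $1$ and satisfies $\dot\rho=qs\rho/D$, with $1/\rho\le s\le1$. So it increases to infinity, and reaches $6/5$ at a time $t_1\ge(D/q)\log(6/5)$. Under $P_t$, the pair $(\hat\sigma^2,F)$ is distributed as $(s\hat\sigma^2,\rho F)$ is under $P_0$. Change variables in \eqref{eq:budget}, first to $\rho$ and then to $f=\rho F$:
\[
\frac C{D^2}\ge\int_{6/5}^\infty\E_0\bigl[\hat\sigma^4\psi(\rho F)^2\bigr]\frac{d\rho}{\rho^2}\ge\E_0\bigl[\hat\sigma^4F\,\mathbf 1_{\{F\le5/4\}}\bigr]\int_{3/2}^\infty\psi(f)^2\,\frac{df}{f^2}.
\]
The last expectation tends to $1$ as $d\to\infty$. Therefore $\int_{3/2}^3\psi^2\le C/d^2$. On $\mathcal E$ we have $|2-f|\le2|\psi(f)|$. If $\ell$ is the measure of $\mathcal E\cap[3/2,3]$, then
\[
\ell^3/12\le\int_{\mathcal E\cap[3/2,3]}(f-2)^2\,df\le C/d^2 ,
\]
which is the first assertion.

For the second, take $\sigma=1$ and let $\lambda=\|\theta_1\|^2/q$. Then $W/q$ has mean $1+\lambda$ and variance $(2+4\lambda)/q$, while $\hat\sigma^2$ has mean $1$ and variance $2/m$.

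Suppose that $2/3\le\lambda\le3/2$. Chebyshev's inequality gives $P(F\notin[3/2,3])\le C/d$. The density of $\log\chi^2_l$ is at most $\sqrt l$, and $W$ is a Poisson mixture of such chi-square laws with mean number of degrees of freedom $q(1+\lambda)$. Since $W$ and $S$ are independent, the density of $\log F$ is at most $C\sqrt d$. Thus $P(F\in\mathcal E)\le C/d+C\ell\sqrt d\le Cd^{-1/6}$.

For all other $\lambda$, we have $|\E\delta_0|=q|1-\lambda|\ge q(1+\lambda)/5$. Both ${\rm Var}(\delta_0)$ and $\E\gamma^2\le4V$ are at most $Cq^2(1+\lambda)/d$. Disagreement implies $|\delta_0-\E\delta_0|+2|\gamma|\ge|\E\delta_0|$, so its probability is at most $C/d$.
\end{proof}

In particular, if an improvement of the form \eqref{eq:equiv} selects the larger model exactly when $F$ exceeds a critical value, then that value is $2+O(d^{-2/3})$ as $d\to\infty$.

\section{Discussion}

For least squares fits, these results give the range of what a dominating correction to $C_p$ can achieve. For the full model and for nested comparisons in high dimension, the mean squared error at $\beta=0$ can be more than halved, but it cannot be divided by $2.47$. Requiring domination under all spherical laws costs nothing in this limit. The gain does not carry over to the choice between two nested Gaussian models, at least for criteria of the form \eqref{eq:equiv}. Our corrections act near $F=1$, whereas the choice is decided near $F=2$, and Theorem~\ref{th:select} shows that no improvement of this form can do much there. This leaves room for better selection when few variables are compared, as in the simulations of \citet{Mat24}.

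Several questions remain open. We have no closed form for $\kappa$. We do not claim that the constant $107$ or the rates in Theorem~\ref{th:select} are optimal, and we have not found the best constant when $q'/q$ stays away from zero. Nonlinear fits, and the invariant loss in the multivariate elliptical model of \citet{BCFSW}, are not covered by our theorems.

\end{document}
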